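\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rd}{R_{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Sharp non-asymptotic convergence analysis of an accelerated iteration for algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discrete-time algebraic Riccati equation $X=H+A^*X(I+GX)^{-1}A$ with $G,H\ge0$ and $H\ne0$, and assume only that it has a positive semidefinite solution. The fixed-point iteration and its acceleration of order $r$ (AFPI) are known to converge R-linearly and R-superlinearly to the minimal such solution. We replace these asymptotic statements by bounds that hold at every step, in exact arithmetic, for the relative error in the Loewner order. We find the exact worst case for a given observable closed-loop spectrum and a given value of one coupling number, and we show that AFPI has Q-order at least $r$ with constant one. For rational data of height $h$ and large order $n$, the worst-case number of AFPI steps for accuracy $\eps\le1/2$ is $\Theta(n^2\log(2nh))+\log_r\ln(1/\eps)$ when $r$ is fixed. For normalized data with a complex Gaussian perturbation of $A$, the dependence on $n$ is at most logarithmic with high probability.
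\end{abstract}
\end{frontmatter}

\section{Introduction}

Algebraic Riccati equations determine the optimal gains in linear-quadratic control and Kalman filtering \cite{LR}. This paper deals with the discrete-time equation (DARE)
\begin{equation}\label{dare}
X=\Rd(X):=H+A^*X(I+GX)^{-1}A,
\end{equation}
where $A\in\mathbb C^{n\times n}$ and $G,H$ are positive semidefinite, and with the iteration
\begin{equation}\label{fpi}
X_0=0,\qquad X_{k+1}=\Rd(X_k).
\end{equation}
For an integer $r\ge2$, the accelerated fixed-point iteration (AFPI) of Lin and Chiang \cite{LC} reaches $X_{r^j}$ in $j$ steps. The case $r=2$ is the structure-preserving doubling algorithm (SDA), which goes back to Anderson \cite{And}.

Let $T_X=(I+GX)^{-1}A$ be the closed-loop matrix. Chiang \cite[Theorems 3.2 and 4.1]{Chiang} proved that if $H\neq0$ and $X\ge\Rd(X)$ for some $X\ge0$, then $X_k$ tends to the minimal positive semidefinite solution $X_\star$, with
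\begin{equation}\label{old}
\limsup_{k\to\infty}\|X_\star-X_k\|^{1/k}\le\max\{|\lambda|^2:\lambda\in\sigma(T_{X_\star}),\ |\lambda|<1\}.
\end{equation}
Hence AFPI has R-order at least $r$, even when $\rho(T_{X_\star})\ge1$. Other extremal solutions are treated in \cite{CF}, and the asymptotics of SDA in the presence of unimodular eigenvalues in \cite{CCG,KLS}. A bound such as \eqref{old} does not control any individual iterate, nor does it say how close to $1$ the rate can be.

Finite-step estimates are known under further hypotheses. When the dual equation also has a solution $Y\ge0$, Lin and Xu \cite{LX} showed that
\begin{equation}\label{lx}
X_\star-X_k\le (T_{X_\star}^k)^*(X_\star+X_\star YX_\star)T_{X_\star}^k,\qquad k=2^j.
\end{equation}
Del Moral and Horton \cite{DH} give exact error formulas for controllable and observable systems. Contraction estimates on the positive definite cone appear in \cite{Bou,LL}. We are not aware of an earlier determination of the worst-case error, or of matching upper and lower bounds on the number of steps.

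Our main contribution is to supply both, under exactly the hypotheses of \eqref{old}. Let $e_k$ be the least $e$ with $X_\star-X_k\le eX_\star$. Let $\Lambda$ list the eigenvalues of $T_{X_\star}$ modulo $\ker X_\star$. Let $1+\kappa$ be the limit of the spectral radii of the matrices that SDA inverts.
\begin{enumerate}
\item For an explicit triangular matrix $M_\Lambda$ and every $k$,
\[
e_k\le\frac{(1+\kappa)\|M_\Lambda^k\|^2}{1+\kappa\|M_\Lambda^k\|^2}.
\]
For each $\Lambda$ and $\kappa$, a single equation gives equality for all $k$ (Theorem~\ref{main}). This bound implies \eqref{old}.
\item We have $e_{k+l}\le e_ke_l$. So each AFPI step raises the error to at least the $r$-th power, starting with the first step (Theorems~\ref{sub} and~\ref{afpi}).
\item For rational data of height $h$ and large $n$, the worst-case number of iterations \eqref{fpi} for accuracy $\eps\le1/2$ is $(2nh)^{\Theta(n^2)}\ln(1/\eps)$ (Theorem~\ref{bit}). In particular, SDA can need a constant multiple of $n^2\log n$ steps on data with entries $0,\pm1$.
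\item For normalized data with a complex Gaussian perturbation of $A$ of size $\tau\le1$, AFPI needs $O(\log(2n/\tau\delta))+\log_r\ln(1/\eps)$ steps with probability at least $1-\delta$, for fixed $r$ (Theorems~\ref{smooth} and~\ref{afpi}).
\end{enumerate}

Section 2 collects the tools. Section 3 treats the iteration \eqref{fpi}. Section 4 draws the consequences for AFPI and gives two examples, and Section 5 concludes.

Throughout, $\mathbb N_n$ is the cone of $n\times n$ positive semidefinite matrices, $\le$ is the Loewner order, and $\mathbb D$ is the open unit disk. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius and $s_{\min}(\cdot)$ for the least singular value. The matrix $J$ has ones on its first subdiagonal and zeros elsewhere. Implied constants are absolute unless stated otherwise, and all computations are in exact arithmetic.

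\section{Preliminaries}

As in \cite{Chiang}, let $\mathbb R_\ge=\{X\in\mathbb N_n:X\ge\Rd(X)\}$. We call \eqref{dare} \emph{solvable} if $\mathbb R_\ge\ne\emptyset$. A \emph{trajectory} from $x$ is a sequence with $x_0=x$ and $x_{j+1}=Ax_j+Gv_j$. Its cost at time $j$ is $x_j^*Hx_j+v_j^*Gv_j$. Put $\mathcal N=\bigcap_{j<n}\ker HA^j$, which is an $A$-invariant subspace. The first lemma is classical.

\begin{Lemma}\label{var}
The map $\Rd$ is order preserving on $\mathbb N_n$, and $x^*X_kx$ is the least cost over the times $0,\dots,k-1$ of a trajectory from $x$. The DARE is solvable if and only if every $x$ has a trajectory of finite total cost. In that case $X_k$ increases to $X_\star$, the least total cost from $x$ is $x^*X_\star x$, and $\ker X_n=\ker X_\star=\mathcal N$.
\end{Lemma}
\begin{proof}
For $X\ge0$ we have
\[
x^*\Rd(X)x=x^*Hx+\min_v\{v^*Gv+(Ax+Gv)^*X(Ax+Gv)\},
\]
and the minimum is attained at $v=-XT_Xx$. This gives the first sentence. If $X\in\mathbb R_\ge$, the same feedback has total cost at most $x^*Xx$.

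Conversely, finite costs bound the increasing sequence $X_k$. Its limit is a solution, lies below every element of $\mathbb R_\ge$, and bounds every total cost from below. Finally, a trajectory has zero cost up to time $k-1$ exactly when $Gv_j=0$ and $HA^jx=0$ for all $j<k$.
\end{proof}

The \emph{dual iteration} is \eqref{fpi} with $A^*$ in place of $A$ and with $G$ and $H$ exchanged:
\[
G_0=0,\qquad G_{k+1}=D(G_k),\qquad D(Y):=G+AY(I+HY)^{-1}A^*.
\]

\begin{Definition}
Let \eqref{dare} be solvable and $H\ne0$. Put
\begin{gather*}
e_k=\min\{e\ge0:X_\star-X_k\le eX_\star\},\qquad k_\eps=\min\{k:e_k\le\eps\},\\
\kappa=\sup_k\rho(G_kX_k).
\end{gather*}
The matrix $T_{X_\star}$ agrees with $A$ on $\mathcal N$, so it induces a map on $\mathbb C^n/\mathcal N$. Let $\Lambda=(\lambda_1,\dots,\lambda_m)$ list the eigenvalues of this map with multiplicity, and let $\varrho=\max_i|\lambda_i|$.
\end{Definition}

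Note that $\|X_\star-X_k\|\le e_k\|X_\star\|$. The next lemma removes the unobservable part, where $G_k$ may diverge.

\begin{Lemma}\label{red}
Let \eqref{dare} be solvable and $H\ne0$. There is a solvable DARE of order $m$ with the same $e_k$, $\kappa$ and $\Lambda$ whose minimal solution is $I_m$. For this reduced equation, $T:=T_I$ has eigenvalues $\Lambda\in\mathbb D^m$, and $G_k$ increases to a limit $Y$ with $\|Y\|=\kappa$. In particular, $\kappa<\infty$.
\end{Lemma}
\begin{proof}
Choose a nonsingular $P$ with $P^*X_\star P=I_m\oplus0$. Replace $A,G,H$ by $P^{-1}AP$, $P^{-1}GP^{-*}$, $P^*HP$. This does not change $e_k$, $\kappa$ or $\Lambda$. Now $A_{12}=0$ and $H=H_{11}\oplus0$. Let $R'$, $D'$, $T'$ refer to the triple $(A_{11},G_{11},H_{11})$. Block multiplication gives
\[
\Rd(X\oplus0)=R'(X)\oplus0,\qquad [D(Y)]_{11}=D'(Y_{11}),\qquad
T_{X\oplus0}=\begin{bmatrix}T'_X&0\\ *&A_{22}\end{bmatrix}.
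\]
So this triple is the reduced equation, and we drop the subscripts.

The reduced equation has $\mathcal N=\{0\}$ and reads
\begin{equation}\label{norm}
I=H+T^*(I+G)T,\qquad A=(I+G)T.
\end{equation}
Suppose $Tv=\lambda v$ with $|\lambda|\ge1$. Then \eqref{norm} forces $Hv=Gv=0$, so $Av=\lambda v$. Hence $v\in\mathcal N$ and $v=0$.

Since $\mathcal N=\{0\}$, the matrix $[H,A^*H,\dots,(A^*)^{m-1}H]$ has full rank. Thus every state of the dual system can be steered to zero, and $G_k$ converges by Lemma~\ref{var}. As $X_k$ increases to $I$, we get $\kappa=\|Y\|$.
\end{proof}

The following identities are versions of those in \cite{LX} and \cite[Theorem 1.1, Corollary 1.4]{DH}. The Appendix proves them in the form we need.

\begin{Lemma}\label{id}
Suppose that $I$ solves \eqref{dare}. Put $T=T_I$ and $W_k=I-(I+G_k)^{-1}$, so that $0\le W_k<I$. Then $W_{k+1}=W_1+TW_kT^*$, and the $k$-th iterate of $\Rd$ satisfies
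\begin{equation}\label{err}
I-\Rd^{(k)}((1-\theta)I)=\theta\,(T^k)^*(I-\theta W_k)^{-1}T^k,\qquad 0\le\theta\le1 .
\end{equation}
\end{Lemma}

For $\Lambda\in\mathbb D^m$, the \emph{model matrix} $M_\Lambda$ is lower triangular, with diagonal $\Lambda$ and with entries
\[
[M_\Lambda]_{ij}=\sqrt{1-|\lambda_i|^2}\sqrt{1-|\lambda_j|^2}\prod_{j<l<i}(-\bar\lambda_l),\qquad i>j.
\]
It represents the compressed shift in the Malmquist--Walsh basis; see \cite{SZ}. We write $p_k=\|M_\Lambda^k\|^2$ and use the following result of Pt\'ak and Sz.-Nagy.

\begin{Theorem}[\cite{Ptak,Nagy,PY}]\label{model}
The matrix $M_\Lambda$ is a contraction, and $I-M_\Lambda M_\Lambda^*$ has rank one. Every $m\times m$ contraction $T$ with eigenvalues $\Lambda$ satisfies $\|T^k\|^2\le p_k$ for all $k\ge0$.
\end{Theorem}

Two elementary estimates of $p_k$ will suffice.

\begin{Lemma}\label{pk}
If $\max_i|\lambda_i|\le\rho<1$, then $p_k\le4^{m-1}\exp(-2k(1-\rho)/3)$. If $\Lambda=(\rho,\dots,\rho)$, then $\sqrt{p_k}\ge1-2k(1-\rho)/m$.
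\end{Lemma}
\begin{proof}
Let $Q_z={\rm diag}(1,z,\dots,z^{m-1})$. The matrix polynomial $\Phi(z)=Q_zM_\Lambda Q_z^{-1}$ has norm at most $1$ on the unit circle, and $\|\Phi(0)\|\le\rho$. Apply the Schwarz--Pick lemma to $y^*\Phi(z)x$ for unit vectors $x,y$. This gives
\[
\|\Phi(1/2)\|\le\frac{\rho+1/2}{1+\rho/2}\le1-\frac{1-\rho}3 .
\]
The first claim follows because $Q_{1/2}$ has condition number $2^{m-1}$.

In the second case $M_\Lambda=(\rho I+J)(I+\rho J)^{-1}$. Let $x=(I+\rho J)(1,2,\dots,m)^\top$. Then $\|x\|\ge m^{3/2}/2$ and $(I-M_\Lambda)x=(1-\rho)(1,\dots,1)^\top$. Hence $\|x-M_\Lambda^kx\|\le 2k(1-\rho)\|x\|/m$.
\end{proof}

\section{Main results on the DARE}

We first bound the error through $\Lambda$ and $\kappa$, and then bound the number of iterations through the coefficients themselves.

\subsection{The exact worst case of the fixed-point iteration}

\begin{Theorem}\label{main}
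\begin{itemize}
\item[\rm(a)] Assume that $\mathbb R_\ge\ne\emptyset$ and $H\ne0$. Then for every $k\ge0$,
\begin{equation}\label{sharp}
\varrho^{2k}\le e_k\le\frac{(1+\kappa)p_k}{1+\kappa p_k}.
\end{equation}
\item[\rm(b)] For every $\Lambda\in\mathbb D^m$ and $\kappa\ge0$ there is a DARE of order $m$ with these invariants for which the upper bound is an equality for all $k$. It has $X_\star=I$, and $G$ and $H$ have rank at most one.
\end{itemize}
\end{Theorem}
\begin{proof}
For (a), we pass to the reduced equation. Taking $\theta=1$ in \eqref{err} gives
\begin{equation}\label{ek}
e_k=\|(I-W_k)^{-1/2}T^k\|^2\ge\|T^k\|^2\ge\varrho^{2k}.
\end{equation}
If $p_k=0$, then $T^k=0$ by Theorem~\ref{model}, and $e_k=0$. So let $0<p_k\le1$. Put
\[
Z=(I+Y)^{-1}\ge(1+\kappa)^{-1}I,\qquad W=\lim_kW_k=I-Z.
\]
Lemma~\ref{id} gives $W=W_1+TWT^*$ and $W_k=W-T^kW(T^k)^*$.

By \eqref{norm}, $(I+G)^{1/2}T$ is a contraction. Therefore $TT^*\le(I+G)^{-1}=I-W_1$, and
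\[
Z-TZT^*=I-W_1-TT^*\ge0.
\]
Thus $Z^{-1/2}TZ^{1/2}$ is a contraction with eigenvalues $\Lambda$. Theorem~\ref{model} yields $T^kZ(T^k)^*\le p_kZ$. Consequently
\begin{align*}
I-W_k&=T^k(T^k)^*+Z-T^kZ(T^k)^*\\
&\ge T^k(T^k)^*+(p_k^{-1}-1)\,T^kZ(T^k)^*
\ \ge\ \frac{1+\kappa p_k}{(1+\kappa)p_k}\,T^k(T^k)^*.
\end{align*}
Together with the equality in \eqref{ek}, this proves (a).

For (b), let $M=M_\Lambda$, $w=\kappa/(1+\kappa)$ and $Z_1=I-w(I-MM^*)$. Then $Z_1>0$ and $MM^*\le Z_1\le I$. Define
\[
A=Z_1^{-1}M,\qquad G=Z_1^{-1}-I\ge0,\qquad H=I-M^*Z_1^{-1}M\ge0 .
\]
The ranks of $G$ and $H$ are those of $I-Z_1$ and $Z_1-MM^*$, so they are at most one. The matrix $I$ solves the DARE, with $T_I=M$ and $W_1=w(I-MM^*)$. By Lemma~\ref{id}, $W_k=w(I-M^k(M^k)^*)$ and
\[
I-X_k=(M^k)^*\big((1-w)I+wM^k(M^k)^*\big)^{-1}M^k .
\]
The eigenvalues of this matrix are $(1+\kappa)s^2/(1+\kappa s^2)$, where $s$ runs over the singular values of $M^k$. Hence $X_\star=I$, and the upper bound in \eqref{sharp} is attained. Finally $W_k\to wI$, that is, $G_k\to\kappa I$.
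\end{proof}

\begin{Remark}
Since $p_k^{1/k}\to\varrho^2$ and $\Lambda$ consists of eigenvalues of $T_{X_\star}$ in $\mathbb D$, \eqref{sharp} implies \eqref{old}. Applying \eqref{lx} and Theorem~\ref{model} to the reduced equation gives the weaker bound $(1+\kappa)p_k$, which may exceed $1$ for a long time. The exact bound comes from using Theorem~\ref{model} in the norm supplied by the dual equation.
\end{Remark}

The next result compares the errors at different times. Its first inequality is in the spirit of the relative error bounds for value iteration in \cite{LiRa}.

\begin{Theorem}\label{sub}
Assume that $\mathbb R_\ge\ne\emptyset$ and $H\ne0$. Then $e_n<1$, and for all $k,l\ge0$,
\[
e_{k+l}\le e_ke_l,\qquad (1-e_l)\,e_{k+l}\le p_ke_l .
\]
\end{Theorem}
\begin{proof}
We have $e_n<1$ because $\ker X_n=\ker X_\star$. In the reduced equation, put $\theta=e_l$, so that $X_l\ge(1-\theta)I$. Monotonicity and \eqref{err} give
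\[
I-X_{k+l}\le\theta\,(T^k)^*(I-\theta W_k)^{-1}T^k.
\]
The bound $I-\theta W_k\ge I-W_k$ proves the first inequality. The bounds $I-\theta W_k\ge(1-\theta)I$ and $\|T^k\|^2\le p_k$ prove the second.
\end{proof}

\begin{Corollary}\label{count}
Let $0\le\rho<1$, $\kappa_0\ge0$, $0<\eps\le1/2$ and $L=\ln((1+\kappa_0)/\eps)$. Every solvable DARE of order $n$ with $H\ne0$, $\varrho\le\rho$ and $\kappa\le\kappa_0$ satisfies
\[
k_\eps\le3\,\frac{n+L}{1-\rho}.
\]
If $\rho\ge1/2$, some such equation has $k_\eps\ge(n+L)/(16(1-\rho))$.
\end{Corollary}
\begin{proof}
By \eqref{sharp} and Lemma~\ref{pk}, $e_k\le(1+\kappa_0)4^{n-1}\exp(-2k(1-\rho)/3)$. This gives the upper bound.

For the lower bound, take the equation of Theorem~\ref{main}(b) with $m=n$, $\Lambda=(\rho,\dots,\rho)$ and $\kappa=\kappa_0$. Let $k=k_\eps$. Since $p_k\le e_k\le1/2$, Lemma~\ref{pk} gives $k(1-\rho)\ge n/8$. The inequality $e_k\le\eps$ also gives
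\[
\exp(-4k(1-\rho))\le\rho^{2k}\le p_k\le\frac{\eps}{1+\kappa_0/2}\le\exp(-L/2).
\]
So $k(1-\rho)\ge L/8$. Averaging the two bounds completes the proof.
\end{proof}

\subsection{The number of iterations in terms of the coefficients}

We first construct very slow equations from ill-conditioned matrices. The idea is to turn a small number $\mu$ into $\mu^l$ while keeping the order proportional to $l$. The same mechanism underlies Mignotte's polynomials with close roots \cite{Mig} and the matrices with close eigenvalues in \cite{ALPS}.

\begin{Lemma}\label{slow}
Let $l\ge2$, and let $F$ be an invertible real $l\times l$ matrix with $\mu=s_{\min}(F)\le1/9$. Put $\delta=(3\mu)^l$. There is a solvable DARE of order $7l$ with the following properties. Every entry of $A$ is $0$, $\pm1$ or an entry of $F$. Each of $G$ and $H$ is diagonal with a single nonzero entry, equal to $1$. For all $k\le1/(8\delta)$,
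\[
e_k\ge\frac34,\qquad \|X_\star-X_k\|\ge\frac3{32\,l\,\delta}.
\]
\end{Lemma}
\begin{proof}
\emph{The system.} The symmetric matrix $S=\left[\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right]$ is invertible and has a real unit eigenvector $a$ with $Sa=\mu a$. Choose a coordinate vector $b$ and the sign of $a$ so that $\gamma:=b^\top a\ge(2l)^{-1/2}$.

A scalar input $u_j=\omega^{(0)}_j$ passes through the filter
\[
\omega^{(i)}_j=\omega^{(i-1)}_{j-1}+\omega^{(i-1)}_{j-3},\qquad i=1,\dots,l.
\]
The filter has $3l$ state variables, namely the last three values of each of $\omega^{(0)},\dots,\omega^{(l-1)}$. It drives an oscillator with $4l$ state variables,
\[
\xi_{j+1}=S\xi_j-\eta_j+b\,\omega_j^{(l)},\qquad \eta_{j+1}=\xi_j,\qquad y_j=b^\top\xi_j .
\]
The cost at time $j$ is $|u_j|^2+|y_j|^2$. This defines $A,G,H$ of the stated form.

\emph{Solvability.} The oscillator matrix $\Omega=\left[\begin{smallmatrix}S&-I\\I&0\end{smallmatrix}\right]$ satisfies $\Omega+\Omega^{-1}=S\oplus S$. Let $\mathcal K$ be the span of $b,Sb,S^2b,\dots$. Both $\mathcal K\times\mathcal K$ and $\mathcal K^\perp\times\mathcal K^\perp$ are $\Omega$-invariant, and $y$ vanishes on the latter.

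The invariant subspace generated by $(b,0)$ contains $\Omega^{-1}(b,0)=(0,-b)$ and is invariant under $S\oplus S$. So it equals $\mathcal K\times\mathcal K$. Starting from rest, a unit impulse in $u$ leaves, after $3l+1$ steps, the filter at rest and the oscillator in the state $(I+\Omega^2)^l(b,0)$. This vector also generates $\mathcal K\times\mathcal K$, since $I+\Omega^2=\Omega(S\oplus S)$ is invertible.

Hence, from any initial state, finitely many impulses cancel the $\mathcal K\times\mathcal K$ component and leave the filter at rest. No further cost is incurred, so the DARE is solvable by Lemma~\ref{var}.

\emph{A slow direction.} Let $z$ be unimodular with $z+\bar z=\mu$. Let $x$ be the state with the filter at rest, $\xi_0=a$ and $\eta_0=\bar za$. Then $\|x\|^2=2$. The input $u=0$ gives $y_j=\gamma z^j$, so
\begin{equation}\label{up}
x^*X_kx\le k\gamma^2 .
\end{equation}

Now take an optimal infinite trajectory from $x$. The series $\hat u(\zeta)=\sum_ju_j\zeta^j$ and $\hat y(\zeta)=\sum_jy_j\zeta^j$ are analytic in $\mathbb D$, and
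\[
\hat y(\zeta)=\frac{\gamma}{1-z\zeta}+g(\zeta)\hat u(\zeta),\qquad
g(\zeta)=(\zeta+\zeta^3)^l\,b^\top\big((\zeta+\zeta^{-1})I-S\big)^{-1}b .
\]
This identity holds near $0$, and hence throughout $\mathbb D$ away from the poles of $g$.

Put $\zeta=(1-\delta)\bar z$. Since $\delta\le\mu$, we have $|1+\zeta^2|\le\mu+2\delta\le3\mu$. Also $|{\rm Im}(\zeta+\zeta^{-1})|\ge2\delta|{\rm Im}\,z|\ge\delta$. As $S$ is real symmetric, $|g(\zeta)|\le(3\mu)^l/\delta=1$. By the Cauchy--Schwarz inequality and $1-|\zeta|^2\ge\delta$,
\[
\frac\gamma\delta\le|\hat y(\zeta)|+|\hat u(\zeta)|\le\Big(\frac{2\,x^*X_\star x}{\delta}\Big)^{1/2}.
\]
Thus $x^*X_\star x\ge\gamma^2/(2\delta)$. Comparing this with \eqref{up} proves both claims.
\end{proof}

We say that the data have \emph{height at most $h$} if, for some integer $q$ with $1\le q\le h$, the matrices $qA$, $qG$, $qH$ have integer entries in $[-h,h]$.

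\begin{Theorem}\label{bit}
There are constants $c,C,n_0>0$ such that the following hold for all integers $n,h\ge1$.
\begin{itemize}
\item[\rm(a)] Every solvable DARE of order $n$ and height at most $h$ with $H\ne0$ satisfies
\[
1-\varrho\ge(2nh)^{-Cn^2},\qquad k_\eps\le(2nh)^{Cn^2}\ln(1/\eps)\quad(0<\eps\le1/2).
\]
\item[\rm(b)] If $n\ge n_0$, there is such an equation, with integer data and with $G,H$ of rank one, for which
\[
1-\varrho\le(2nh)^{-cn^2},\qquad k_\eps\ge(2nh)^{cn^2}\ln(1/\eps)\quad(0<\eps\le1/2).
\]
Moreover, $\|X_\star-X_k\|\ge1$ for all $k\le(2nh)^{cn^2}$.
\end{itemize}
\end{Theorem}
\begin{proof}
Put $\beta=2nh$, so that $\|A\|,\|G\|,\|H\|\le\beta$. In this proof $X=X_\star$ and $T=T_{X_\star}$.

\emph{Step 1: the spectral gap.} We have
\[
\chi(z):=\det\begin{bmatrix}A-zI&-zG\\-H&I-zA^*\end{bmatrix}
=\det(I+GX)\det(T-zI)\det(I-zT^*).
\]
To see this, multiply the matrix on the right by $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$. Then subtract $A^*X(I+GX)^{-1}$ times the first block row from the second.

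So $q^{2n}\chi$ is a nonzero integer polynomial of degree at most $2n$, and it is bounded by $\beta^{O(n)}$ on the unit circle. It vanishes at $\lambda_i$, and also at $1/\bar\lambda_i$ if $\lambda_i\neq0$.

We use Mahler's bound \cite{Mah}, applied to the squarefree part. If a nonzero integer polynomial has degree at most $d$ and is bounded by $B$ on the unit circle, then its distinct zeros are at least $d^{-(d+2)/2}B^{1-d}$ apart. Either $\varrho<1/2$, or $3(1-\varrho)\ge\varrho^{-1}-\varrho$ and Mahler's bound applies. In both cases
\begin{equation}\label{gap}
1-\varrho\ge\beta^{-O(n^2)}.
\end{equation}

\emph{Step 2: a lower bound for $X_n$.} Let $\mathcal O$ be the block column with blocks $H,HA,\dots,HA^{n-1}$, and let $\mathcal C=[A^{n-1}G,\dots,AG,G]$. The product of the squares of the nonzero singular values of an integer matrix is a positive integer. The matrices $q^n\mathcal O$ and $q^{2n}\mathcal O\mathcal C$ have integer entries, rank at most $n$ and norm $\beta^{O(n)}$. Hence all nonzero singular values of $\mathcal O$ and $\mathcal O\mathcal C$ are at least $\beta^{-O(n^2)}$.

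Along an optimal trajectory of length $n$ from $x$, both $\|Hx_j\|^2$ and $\|Gv_j\|^2$ are at most $\beta\,x^*X_nx$. Also
\[
HA^jx=Hx_j-\sum_{i<j}HA^{j-1-i}Gv_i .
\]
Thus $\|\mathcal Ox\|^2\le\beta^{O(n)}x^*X_nx$. Since $\ker\mathcal O=\ker X_n$, all nonzero eigenvalues of $X_n$ are at least $\beta^{-O(n^2)}$.

\emph{Step 3: an upper bound for $X$.} Let
\[
\phi(z)=z^{n-m}\prod_i(z-\lambda_i)=\sum_{i=0}^n\phi_iz^{n-i},\qquad |\phi_i|\le2^n,
\]
and fix a unit vector $x$. Then $\phi(T)x\in\mathcal N$. Since $A-T=GXT$, the vector $\phi(A)x-\phi(T)x$ lies in the range of $\mathcal C$. So the system $\mathcal O\mathcal Cw=-\mathcal O\phi(A)x$ is consistent. By Step 2 it has a solution $w=(w_0,\dots,w_{n-1})$ of norm at most $\beta^{O(n^2)}$.

Put $w_j=0$ and $\phi_{j+1}=0$ for $j\ge n$, and define
\[
\xi_0=x,\qquad \xi_{j+1}=A\xi_j+Gw_j+\phi_{j+1}x .
\]
Then $\xi_n=\phi(A)x+\mathcal Cw\in\mathcal N$, so $H\xi_j=0$ for all $j\ge n$. The formal generating series satisfy
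\[
(I-\zeta A)\hat\xi=\psi x+\zeta G\hat w,\qquad \psi(\zeta)=\prod_i(1-\lambda_i\zeta).
\]
Therefore $\hat x=\hat\xi/\psi$ and $\hat v=\hat w/\psi$ generate a trajectory from $x$.

Both $H^{1/2}\hat\xi$ and $G^{1/2}\hat w$ are polynomials of degree less than $n$, with coefficients of norm at most $\beta^{O(n^2)}$. On the closed unit disk, $|\psi|\ge(1-\varrho)^n$. Parseval's identity, Lemma~\ref{var} and \eqref{gap} now give
\[
\|X\|\le(1-\varrho)^{-2n}\beta^{O(n^2)}\le\beta^{O(n^3)}.
\]

\emph{Step 4: proof of \rm(a).} As $X_n$ and $X$ have the same kernel, Steps 2 and 3 give $(1-e_n)^{-1}\le\beta^{O(n^3)}$. By Theorem~\ref{sub} and Lemma~\ref{pk},
\[
e_{k+n}\le\beta^{O(n^3)}\exp(-2k(1-\varrho)/3).
\]
Hence
\begin{equation}\label{kk}
k_\eps\le\frac{O(n^3\ln\beta)}{1-\varrho}\,\ln(1/\eps),\qquad0<\eps\le1/2 .
\end{equation}
With \eqref{gap}, this proves (a).

\emph{Step 5: proof of \rm(b).} Let $l=\lfloor n/7\rfloor$. The inverse of the $l\times l$ matrix $I-hJ$ has an entry $h^{l-1}$. Alon and Vu \cite{AV} proved that there are invertible $l\times l$ matrices with entries $0,1$ whose inverses have an entry of modulus $l^{(1/2+o(1))l}$. Take for $F$ whichever of the two has the smaller least singular value. For large $n$,
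\[
\mu\le\min\{h^{1-l},\,l^{-l/3}\}\le h^{(1-l)/2}\,l^{-l/6}.
\]
So $\delta=(3\mu)^l\le\beta^{-c_1n^2}$ with an absolute constant $c_1>0$.

Pad the equation of Lemma~\ref{slow} with zero rows and columns to order $n$. It has $k_{1/2}>1/(8\delta)$. Then \eqref{kk} forces $1-\varrho\le O(n^3\ln\beta)\,\delta$, which is at most $\beta^{-c_1n^2/2}$ for large $n$. By \eqref{sharp}, $e_k\ge\varrho^{2k}\ge\exp(-4k(1-\varrho))$. This gives the lower bound on $k_\eps$. The last assertion is contained in Lemma~\ref{slow}.
\end{proof}

Slow equations of this kind do not survive a small random perturbation. We use the smoothed model of Spielman and Teng \cite{ST}, and a net argument of the type used for the matrix sign function in \cite{BGKS}.

\begin{Theorem}\label{smooth}
Let $\|A_0\|\le1$, and let $G,H\in\mathbb N_n$ have norm one. Let $0<\tau,\delta\le1$ and $A=A_0+\tau\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries. With probability at least $1-\delta$, the DARE is solvable and
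\[
k_\eps\le\Big(\frac{2n}{\tau\delta}\Big)^{C}\ln(1/\eps)\qquad\text{for all }0<\eps\le1/2,
\]
where $C$ is an absolute constant.
\end{Theorem}
\begin{proof}
Put $\beta=2n/(\tau\delta)$ and $t=\delta\tau^2/(32n^2)$. A complex Gaussian variable with variance $\tau^2$ and any mean has modulus less than $s$ with probability at most $s^2/\tau^2$. We exclude three events.

First, by Markov's inequality, $\|A\|\le1+2n/\sqrt\delta$ except with probability $\delta/4$.

Second, fix $z$. If $s_{\min}(A-zI)<t$, then some column of $A-zI$ lies within $t\sqrt n$ of the span of the others. This has probability at most $n^2t^2/\tau^2$. There is a set of at most $8/t$ unimodular numbers that comes within $t/2$ of every point of the circle. So, except with probability $\delta/4$,
\begin{equation}\label{circle}
s_{\min}(A-zI)\ge t/2\qquad\text{for all }|z|=1 .
\end{equation}

Third, take a unit vector $b$ with $Gb=b$ and run the Arnoldi process from $q_1=b$. Let $h_i$ be the distance from $Aq_i$ to the span of $q_1,\dots,q_i$. Given $\Gamma q_1,\dots,\Gamma q_{i-1}$, the vectors $q_1,\dots,q_i$ are fixed and $\Gamma q_i$ is standard Gaussian. Hence $h_i\ge t$ for all $i<n$, except with probability $nt^2/\tau^2\le\delta/4$. We impose the same condition on $A^*$ and $H$, at the cost of another $\delta/4$.

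Assume that none of these events occurs. The matrix $[b,Ab,\dots,A^{n-1}b]$ has norm at most $\beta^{O(n)}$. Its determinant has modulus $\prod_ih_i^{n-i}\ge t^{n^2}$. So its inverse has norm at most $\beta^{O(n^2)}$, and every unit vector can be steered to zero at cost $\beta^{O(n^2)}$. The same holds for the dual system. By Lemma~\ref{var}, the DARE is solvable and
\[
\kappa\le\|X_\star\|\sup_k\|G_k\|\le\beta^{O(n^2)}.
\]

Next let $T_{X_\star}v=\lambda v$ with $v\ne0$ and $1-t/4\le|\lambda|<1$. Put $y=X_\star v$. Then
\[
(A-\lambda I)v=\lambda Gy,\qquad (I-\lambda A^*)y=Hv .
\]
By \eqref{circle}, both matrices on the left have least singular value at least $t/8$. Using $\|G\|=\|H\|=1$, we obtain
\begin{align*}
(1-|\lambda|^2)\,v^*y&=v^*Hv+|\lambda|^2y^*Gy\\
&\ge\|Hv\|^2+\|\lambda Gy\|^2\ge(t/8)^2(\|y\|^2+\|v\|^2).
\end{align*}
The left side is at most $(1-|\lambda|)(\|y\|^2+\|v\|^2)$. Therefore $1-\varrho\ge t^2/64$, and Corollary~\ref{count} completes the proof.
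\end{proof}

\section{The accelerated iteration and examples}

\subsection{Convergence of AFPI}

On triples of coefficients, define
\[
(A,G,H)\circ(A',G',H')=\big(A'\Delta A,\ G'+A'\Delta GA'^*,\ H+A^*H'\Delta A\big),
\]
where $\Delta=(I+GH')^{-1}$. This product is associative, and the $k$-th power of $(A,G,H)$ has the form $(A_k,G_k,X_k)$; see \cite{LC,Chiang}. One step of AFPI replaces the current triple by its $r$-th power, at a cost of $O(rn^3)$ operations. After $j$ steps the error is $\widehat e_j=e_{r^j}$. Accuracy $\eps<1$ is therefore first reached after $\lceil\log_rk_\eps\rceil$ steps.

\begin{Theorem}\label{afpi}
Fix $r\ge2$ and $0<\eps\le1/2$. Consider solvable equations with $H\ne0$. Implied constants below may depend on $r$.
\begin{itemize}
\item[\rm(a)] We have $\widehat e_{j+1}\le\widehat e_j^{\,r}$ for all $j\ge0$, and $\widehat e_j<1$ once $r^j\ge n$. Moreover,
\[
\widehat e_j\le\frac{(1+\kappa)p_{r^j}}{1+\kappa p_{r^j}},
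\]
with equality for all $j$ on the equation of Theorem~\ref{main}(b).
\item[\rm(b)] Let $1/2\le\rho<1$. Over the equations of order $n$ with $\varrho\le\rho$ and $\kappa\le\kappa_0$, the largest number of steps needed for accuracy $\eps$ is
\[
\log_r\frac{n+\ln((1+\kappa_0)/\eps)}{1-\rho}+O(1).
\]
\item[\rm(c)] Over the equations of order $n\ge n_0$ and height at most $h$, it is
\[
\Theta\big(n^2\log(2nh)\big)+\log_r\ln(1/\eps).
\]
\item[\rm(d)] In the setting of Theorem~\ref{smooth}, with probability at least $1-\delta$, the number of steps is at most $O(\log(2n/\tau\delta))+\log_r\ln(1/\eps)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{sub} and~\ref{main}. Parts (b), (c) and (d) follow by taking logarithms in Corollary~\ref{count}, Theorem~\ref{bit} and Theorem~\ref{smooth}.
\end{proof}

The constant one in $\widehat e_{j+1}\le\widehat e_j^{\,r}$ is best possible. For $n=1$, $G=0$ and $|A|<1$ we have $e_k=|A|^{2k}$.

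\subsection{Examples}

Both examples are evaluated analytically.

\begin{example}\rm
Let $n=1$, $A=2$, $G=1$ and $H=\eta>0$. Then $X_\star>3$, $\varrho=2/(1+X_\star)<1/2$ and $\kappa=X_\star^2/\eta$. For $n=1$ the upper bound in \eqref{sharp} is always an equality. The asymptotic rate is below $1/4$ for every $\eta$, yet $k_{1/2}\sim\log_4(1/\eta)$ as $\eta\to0$. So the rate in \eqref{old} alone does not bound the number of steps.
\end{example}

\begin{example}\rm
In Lemma~\ref{slow} take $l=10$ and $F=I-10J$. Then $\mu\le10^{-9}$ and $1/(8\delta)>2^{280}$. We obtain a DARE of order $70$ with entries in $\{0,\pm1,-10\}$. SDA converges quadratically on it, but the relative error is still at least $3/4$ after $280$ doubling steps.
\end{example}

\section{Concluding remarks}

Under the hypotheses of \cite{Chiang}, we have turned the asymptotic convergence theorem for the fixed-point iteration and AFPI into a bound that holds at every step and is attained. For fixed accuracy and large $n$, AFPI needs on the order of $n^2\log(2nh)$ steps in the worst case over data of height $h$. After a Gaussian perturbation of normalized data, a number of steps logarithmic in $n$ suffices with high probability. We have not determined the best constants $c$ and $C$ in Theorem~\ref{bit}. The analysis does not cover rounding errors or indefinite $H$.

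\section*{Appendix: Proof of Lemma~\ref{id}}

Since $I$ is a solution, \eqref{norm} holds. For $Y>0$ put $V=I-(I+Y)^{-1}$. Then
\[
V^{-1}-T^*(I+G)T=Y^{-1}+H>0.
\]
The Woodbury identity gives
\[
\big((I+G)^{-1}-TVT^*\big)^{-1}=I+G+A(Y^{-1}+H)^{-1}A^*=I+D(Y).
\]
Hence $I-(I+D(Y))^{-1}=W_1+TVT^*$. By continuity this holds for all $Y\ge0$. Taking $Y=G_k$ proves the recursion for $W_k$. Since $W_0=0$, it also shows that $W_{k+1}=W_k+T^kW_1(T^k)^*$.

For $X,X'\ge0$ we have $\Rd(X)-\Rd(X')=T_X^*(X-X')T_{X'}$. Take $X=I$ and $X'=I-E$. Since $I+GX'=(I+G)(I-W_1E)$, we get
\[
I-\Rd(I-E)=T^*E(I-W_1E)^{-1}T .
\]
Formula \eqref{err} is trivial for $k=0$. Suppose that it holds for $k$, and let $E=(T^k)^*UT^k$ with $U=\theta(I-\theta W_k)^{-1}$. Then
\begin{align*}
E(I-W_1E)^{-1}&=(T^k)^*U\big(I-T^kW_1(T^k)^*U\big)^{-1}T^k\\
&=\theta\,(T^k)^*(I-\theta W_{k+1})^{-1}T^k .
\end{align*}
This gives \eqref{err} for $k+1$. \qed

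\begin{thebibliography}{99}
\bibitem{ALPS} A. Abrams, Z. Landau, J. Pommersheim, N. Srivastava, On eigenvalue gaps of integer matrices, arXiv:2212.07032.
\bibitem{AV} N. Alon, V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133--160.
\bibitem{And} B. D. O. Anderson, Second-order convergent algorithms for the steady-state Riccati equation, Internat. J. Control 28 (1978) 295--306.
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023) 1959--2047.
\bibitem{Bou} P. Bougerol, Kalman filtering with random coefficients and contractions, SIAM J. Control Optim. 31 (1993) 942--959.
\bibitem{Chiang} C.-Y. Chiang, The convergence analysis of an accelerated iteration for solving algebraic Riccati equations, arXiv:2110.11706.
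\bibitem{CCG} C.-Y. Chiang, E. K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, S.-F. Xu, Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case, SIAM J. Matrix Anal. Appl. 31 (2009) 227--247.
\bibitem{CF} C.-Y. Chiang, H.-Y. Fan, An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923.
\bibitem{DH} P. Del Moral, E. Horton, A note on Riccati matrix difference equations, arXiv:2107.12918.
\bibitem{KLS} Y.-C. Kuo, W.-W. Lin, S.-F. Shieh, Structure-preserving flows of symplectic matrix pairs, arXiv:1412.0786.
\bibitem{LR} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.
\bibitem{LL} H. Lee, Y. Lim, Invariant metrics, contractions and nonlinear matrix equations, Nonlinearity 21 (2008) 857--878.
\bibitem{LC} M. M. Lin, C.-Y. Chiang, On the semigroup property for some structured iterations, J. Comput. Appl. Math. 374 (2020) 112768.
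\bibitem{LX} W.-W. Lin, S.-F. Xu, Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations, SIAM J. Matrix Anal. Appl. 28 (2006) 26--39.
\bibitem{LiRa} B. Lincoln, A. Rantzer, Relaxing dynamic programming, IEEE Trans. Automat. Control 51 (2006) 1249--1260.
\bibitem{Mah} K. Mahler, An inequality for the discriminant of a polynomial, Michigan Math. J. 11 (1964) 257--262.
\bibitem{Mig} M. Mignotte, Some useful bounds, in: Computer Algebra, Springer, 1982, pp. 259--263.
\bibitem{Ptak} V. Pt\'ak, Spectral radius, norms of iterates, and the critical exponent, Linear Algebra Appl. 1 (1968) 245--260.
\bibitem{PY} V. Pt\'ak, N. J. Young, Functions of operators and the spectral radius, Linear Algebra Appl. 29 (1980) 357--392.
\bibitem{ST} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.
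\bibitem{SZ} O. Szehr, R. Zarouf, Maximum of the resolvent over matrices with given spectrum, arXiv:1501.07007.
\bibitem{Nagy} B. Sz.-Nagy, Sur la norme des fonctions de certains op\'erateurs, Acta Math. Acad. Sci. Hungar. 20 (1969) 331--334.
\end{thebibliography}
\end{document}
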